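# Error bounds for forward–reverse transition density estimation via an elementary $L_2$ estimate

Claude

*Autonomous unpublished manuscript*

A short self-contained proof is given of the mean square error bound of Milstein, Schoenmakers and Spokoiny for the forward–reverse kernel estimator, including the loss due to the Euler scheme. The Bally–Talay expansion, on which the original proof rests, is replaced by an $L_2$ estimate of order $\sqrt h$ that needs neither Malliavin calculus nor a parametrix.

*Keywords:* Euler scheme; gradient estimate; kernel estimator; reverse diffusion; transition density

## 1. Introduction

Let $X$ solve the Itô stochastic differential equation in $\mathbb R^d$

$$\mathrm dX=a(s,X)\,\mathrm ds+\sigma(s,X)\,\mathrm dW(s),\qquad X(t)=x,\quad t\le s\le T, \tag{1.1}$$

where $b:=\sigma\sigma^{\mathrm T}\ge\kappa I$ for some $\kappa>0$. Its reverse system, driven by an independent Wiener process $\tilde W$, is

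$$\begin{aligned}
\mathrm dY&=\alpha(T-s,Y)\,\mathrm ds+\sigma(T-s,Y)\,\mathrm d\tilde W(s),& Y(0)&=y,\\
\mathrm d\mathcal Y&=c(T-s,Y)\,\mathcal Y\,\mathrm ds,&\mathcal Y(0)&=1,
\end{aligned}\tag{1.2}$$

with $\alpha^i=\sum_j\partial_jb^{ij}-a^i$ and $c=\frac12\operatorname{div}(\alpha-a)$.

We suppose that $a$ and $\sigma$ are smooth with derivatives of polynomial growth, and that the spatial derivatives of $a$, $\sigma$ and $\alpha$ of every positive order are bounded. Then $c$ is bounded, together with its spatial derivatives. The coefficients $a$ and $\sigma$ may grow linearly. The condition on $\alpha$ is automatic for bounded $\sigma$. For unbounded $\sigma$ it is implicit in the original proof, and it cannot be omitted (see Remark 5.1).

Fix $t^*\in(t,T)$. Let $K$ be an even, square-integrable probability density with finite second moment, and put $K_\delta=\delta^{-d}K(\cdot/\delta)$. Milstein, Schoenmakers and Spokoiny (2004), henceforth MSS, estimate the transition density $p=p(t,x,T,y)$ by

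$$\hat p=\frac1{N^2}\sum_{n=1}^N\sum_{m=1}^N\mathcal Y_m\,K_\delta(X_n-Y_m), \tag{1.3}$$

where the $X_n$ and $(Y_m,\mathcal Y_m)$ are independent copies of $X(t^*)$ and $(Y,\mathcal Y)(T-t^*)$. Let $\hat{\bar p}$ be the same estimator computed from Euler approximations with step $h$. The main theorem of MSS, their Theorem 8.1, states that

$$\mathrm E(\hat{\bar p}-p)^2\le C\Big(\delta^4+h^2+\frac1{N^2\delta^d}+\frac1N\Big). \tag{1.4}$$

Their Theorem 6.1 gives the asymptotics for exact solutions. We prove both results. Their projection estimator is not considered here.

The difficulty in (1.4) is that the discretization error must be $O(h)$ uniformly in $\delta$, although $K_\delta$ tends to a Dirac mass. MSS obtain this from the pointwise expansion of the Euler density proved by Bally and Talay (1996) with Malliavin calculus. That expansion concerns autonomous equations, and MSS assume its extension to (1.1). For bounded coefficients one could instead turn to the parametrix method of Konakov and Mammen (2002), or to Guyon (2006), who builds on it. Gobet and Labart (2008) treat time-dependent coefficients, and Li *et al.* (2024) bound the relative entropy, both by Malliavin calculus. Bayer and Schoenmakers (2014) extend the estimator to conditional diffusions, but assume Gaussian density bounds and leave discretization aside. Thus every route to (1.4) known to us passes through a sharp convergence theorem for the Euler density.

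We show that no such theorem is needed. The mean of the estimator is bilinear in the forward and reverse densities. Hence each of the two discretization errors is paired either with a smooth function or with the other error. The first pairing is an ordinary weak error, and the second is $O(h)$ as soon as both errors are $O(\sqrt h)$ in $L_2$. The same $L_2$ bound controls the variance. It is much weaker than the results just quoted, and it follows from a Gaussian integration by parts within a single Euler step. Besides Itô calculus and Sobolev's embedding, we use without proof only the two textbook facts stated in Section 2. No heat kernel bounds are assumed.

Several ingredients are borrowed. The gradient estimate in Section 2 is an instance of Bernstein's method; see Kunze *et al.* (2010) and Angiuli and Lorenzi (2017) for estimates of this type. The reverse representation in Section 3 is due to Thomson (1987) and MSS, and we derive it by a standard duality argument (cf. Davies 1989). Section 4 treats exact solutions, using the variance formula for $U$-statistics that goes back to Hoeffding (1948) and also underlies Lemma 6.3 of MSS.

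Section 5 contains the $L_2$ bound and the proof of (1.4). The interpolation used there is that of Talay and Tubaro (1990). Guyon (2006) points out that its leading error term involves only three derivatives. Pagès and Panloup (2023) combine it with gradient bounds, but use Malliavin calculus for non-smooth test functions. Bounding the Euler density by an inequality that contains it on both sides is in the spirit of Gyöngy and Krylov (1996). Our contribution is the reduction of (1.4) to the $L_2$ bound, and the short proof of that bound.

## 2. A gradient estimate for the exact diffusion

We write $\langle f,g\rangle=\int fg\,\mathrm dz$ and $\|\cdot\|_q$ for the norm of $L_q(\mathbb R^d)$. The space $C_b^\infty$ consists of the smooth functions that are bounded with all their derivatives, and $\|f\|_{C^k}=\sum_{j\le k}\|\nabla^jf\|_\infty$. Arrays carry the Euclidean norm. Constants $C$ may change from line to line. They never depend on $N$, $\delta$ or $h$, nor on test functions unless this is stated.

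After a shift of time, both (1.1) and (1.2) have the form

$$\mathrm dZ=\beta(s,Z)\,\mathrm ds+\sigma(s,Z)\,\mathrm dW(s),\qquad \mathrm d\mathcal Z=c(s,Z)\,\mathcal Z\,\mathrm ds,\qquad 0\le s\le S, \tag{2.1}$$

with $c=0$ in the forward case. The weight $\mathcal Z$ starts at 1 and stays between two positive constants. Put

$$P_{s,S}f(z)=\mathrm E\big[f(Z(S))\mathcal Z(S)\mid Z(s)=z,\ \mathcal Z(s)=1\big],\qquad L=\tfrac12\sum_{i,j}b^{ij}\partial_i\partial_j+\beta\cdot\nabla+c .$$

The following two facts do not involve ellipticity.

**(F1)** For $f\in C_b^\infty$, the function $u(s,\cdot)=P_{s,S}f$ is smooth on $[0,S]\times\mathbb R^d$, solves $\partial_su+Lu=0$, and satisfies $\|u(s,\cdot)\|_{C^k}\le C_k\|f\|_{C^k}$. This is the Feynman–Kac formula together with differentiation in the initial point (Krylov 1980, Chapter 2).

**(F2)** For a fixed initial point, every moment of the Euler approximation of $Z$ is bounded uniformly in time and in the step (Kloeden and Platen 1992).

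**Lemma 2.1.** *Let $1<q\le2$ and $k\ge1$. For $f\in C_b^\infty$, $s<S$ and $0\le j\le k$,*

$$|\nabla^jP_{s,S}f|\le C_{k,q}\,(S-s)^{-j/2}\,\big(P_{s,S}|f|^q\big)^{1/q}. \tag{2.2}$$

**Proof.** Let $u$ be as in (F1), $\mathcal A=\partial_s+L-c$ and $G_j=|\sigma^{\mathrm T}\nabla(\nabla^ju)|$. Ellipticity gives $|\nabla^{j+1}u|^2\le G_j^2/\kappa$. Every spatial derivative $\partial^\nu b$ of positive order equals $\sigma(\partial^\nu\sigma)^{\mathrm T}+(\partial^\nu\sigma)\sigma^{\mathrm T}$ plus a bounded matrix. Differentiating $\mathcal Au=-cu$ therefore yields

$$|\mathcal A\nabla^ju|\le C(|u|+G_0+\dots+G_j). \tag{2.3}$$

Let $\tau=\gamma(S-s)$, where $\gamma=\min\{1/S,\ \kappa(q-1)/(2k)\}$. For $\varepsilon>0$ define

$$V=(\varepsilon,\ u,\ \tau^{1/2}\nabla u,\ \dots,\ \tau^{k/2}\nabla^ku),\qquad G^2=|\sigma^{\mathrm T}\nabla V|^2=\sum_{j=0}^k\tau^jG_j^2 .$$

By (2.3), $\tau\le1$ and the choice of $\gamma$,

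$$V\cdot\mathcal AV\ge-C|V|(|V|+G)-\frac\gamma2\sum_{j=1}^kj\tau^{j-1}|\nabla^ju|^2\ge-C|V|(|V|+G)-\frac{q-1}4G^2 .$$

The Hessian of $v\mapsto|v|^q$ is at least $q(q-1)|v|^{q-2}I$. The chain rule and completion of the square now give

$$\mathcal A|V|^q\ge q|V|^{q-2}\Big(V\cdot\mathcal AV+\frac{q-1}2G^2\Big)\ge-C_1|V|^q ,$$

with $C_1$ independent of $f$ and $\varepsilon$. By Itô's formula, $\mathrm e^{C_1s}|V(s,Z(s))|^q$ is a bounded submartingale, so

$$|V(s,z)|^q\le C\,\mathrm E\big[(\varepsilon^2+f^2(Z(S)))^{q/2}\mid Z(s)=z\big].$$

Let $\varepsilon\downarrow0$ and use the lower bound on the weight. □

## 3. Densities of the forward and reverse diffusions

From now on $X$ stands for $X(t^*)$ and $(Y,\mathcal Y)$ for $(Y,\mathcal Y)(T-t^*)$. The next lemma is known. We deduce it from Lemma 2.1 so that no estimate of a transition density has to be quoted.

**Lemma 3.1.** *The functions $r=p(t,x,t^*,\cdot)$ and $\lambda=p(t^*,\cdot,T,y)$ belong to $C_b^\infty\cap L_1$. For Borel $f\ge0$,*

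$$\mathrm Ef(X)=\langle r,f\rangle,\qquad \mathrm Ef(Y)\mathcal Y=\langle\lambda,f\rangle, \tag{3.1}$$

*and $p=\langle r,\lambda\rangle$.*

**Proof.** For $t\le s_1<s_2\le T$, let $P=P_{s_1,s_2}$ be the operator of (1.1) on $[s_1,s_2]$, and let $Q=Q_{s_1,s_2}$ be that of (1.2) on $[T-s_2,T-s_1]$. Constants in this proof may depend on $s_1,s_2$.

Take $f,g\in C_c^\infty$ and put $u(s)=P_{s,s_2}f$, $v(s)=Q_{s_1,s}g$. By (F1) and the definitions of $\alpha$ and $c$, we have $\partial_su=-Lu$ and $\partial_sv=L^*v$, where $L$ is the generator of (1.1) and $L^*$ is its formal adjoint.

For every $n$, the function $w=(1+|z|^2)^{-n}$ satisfies $Lw\le C_nw$, so $P_{s,s_2}w\le C_n'w$ by Gronwall's lemma. Thus $u$ decays faster than any power of $|z|$, uniformly in $s$. By (2.2) so do its derivatives, locally uniformly in $s<s_2$. Integration by parts then shows that $\langle u(s),v(s)\rangle$ is constant, that is,

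$$\langle Pf,g\rangle=\langle f,Qg\rangle. \tag{3.2}$$

This identifies two measures on $\mathbb R^{2d}$, so it extends to all Borel $f,g\ge0$.

In particular, $\int P(f^2)\,\mathrm dz=\langle f^2,Q1\rangle\le C\|f\|_2^2$. Squaring (2.2) with $q=2$ and integrating, we get $\|\nabla^jPf\|_2\le C_j\|f\|_2$ for all $j$ and $f\in C_c^\infty$. The same holds for $Q$. By Sobolev's embedding,

$$\|Pf\|_{C^k}+\|Qf\|_{C^k}\le C_k\|f\|_2 .$$

Hence the measures $P(z,\cdot)$ and $Q(z,\cdot)$ have densities in $L_2$ and, by approximation, $P$ and $Q$ map $L_2$ into $C_b^\infty$.

Now fix $s\in(s_1,s_2)$. Let $\phi_z$ and $\psi_{z'}$ be the densities of $P_{s_1,s}(z,\cdot)$ and $Q_{s,s_2}(z',\cdot)$. The function

$$\langle\phi_z,\psi_{z'}\rangle=(Q_{s,s_2}\phi_z)(z')=(P_{s_1,s}\psi_{z'})(z) \tag{3.3}$$

is of class $C_b^\infty$ in each variable. For $f\ge0$, the Markov property and (3.2) give

$$Pf(z)=\langle\phi_z,P_{s,s_2}f\rangle=\langle Q_{s,s_2}\phi_z,f\rangle,\qquad Qf(z')=\langle\psi_{z'},Q_{s_1,s}f\rangle=\langle P_{s_1,s}\psi_{z'},f\rangle .$$

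So (3.3) is the continuous transition density $p(s_1,z,s_2,z')$, and as a function of $z$ it is the density of $Q(z',\cdot)$. This proves (3.1) and the regularity of $r$ and $\lambda$. Taking $(s_1,s,s_2)=(t,t^*,T)$ in (3.3) gives $p=\langle r,\lambda\rangle$. □

## 4. Accuracy of the kernel estimator for exact solutions

Write $f_\delta=K_\delta*f$ and $H=\mathcal YK_\delta(X-Y)$.

**Lemma 4.1.** *We have $\mathrm E\hat p=\mathrm EH=\langle r,\lambda_\delta\rangle$, $\mathrm EH^2=\mathrm E[\mathcal Y^2(K_\delta^2*r)(Y)]$ and*

$$\operatorname{var}\hat p=\frac{N-1}{N^2}\Big(\operatorname{var}\lambda_\delta(X)+\operatorname{var}\big(\mathcal Yr_\delta(Y)\big)\Big)+\frac{\operatorname{var}H}{N^2}. \tag{4.1}$$

**Proof.** Independence and (3.1) give the two moments, as well as $\mathrm E(H\mid X)=\lambda_\delta(X)$ and $\mathrm E(H\mid Y,\mathcal Y)=\mathcal Yr_\delta(Y)$.

Consider ordered pairs of summands in (1.3). There are $N^2(N-1)$ pairs sharing only $n$, each with covariance $\operatorname{var}\mathrm E(H\mid X)$. Equally many share only $m$, each with covariance $\operatorname{var}\mathrm E(H\mid Y,\mathcal Y)$. The $N^2$ diagonal pairs contribute $\operatorname{var}H$ each, and the remaining pairs are independent. □

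Define

$$A=\tfrac12\int\langle r,\,v^{\mathrm T}(\nabla^2\lambda)v\rangle K(v)\,\mathrm dv,\qquad B=\|K\|_2^2\,\mathrm E[\mathcal Y^2r(Y)],$$

$$D=\operatorname{var}\lambda(X)+\operatorname{var}\big(\mathcal Yr(Y)\big).$$

Here $B$ and $D$ are the constants (6.8) and (6.9) of MSS. The following theorem contains their Theorem 6.1.

**Theorem 4.1.** *For all $\delta>0$ we have $|\mathrm E\hat p-p|\le C\delta^2$. As $N\to\infty$ and $\delta\to0$,*

$$(\mathrm E\hat p-p)^2=(A^2+o(1))\,\delta^4,\qquad \operatorname{var}\hat p=\frac{D+o(1)}N+\frac{B+o(1)}{N^2\delta^d}. \tag{4.2}$$

*In particular, for any constant $\theta>0$:*

(a) *If $d<4$, $N\delta^d\to\infty$ and $N\delta^4\to0$, then $\mathrm E(\hat p-p)^2=(D+o(1))/N$, and the squared bias is $o(1/N)$.*

(b) *If $d=4$ and $\delta=\theta N^{-1/4}$, then the squared bias and the variance, multiplied by $N$, tend to $A^2\theta^4$ and $D+B\theta^{-4}$.*

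(c) *If $d>4$ and $\delta=\theta N^{-2/(4+d)}$, then the squared bias and the variance, multiplied by $N^{8/(4+d)}$, tend to $A^2\theta^4$ and $B\theta^{-d}$.*

**Proof.** The bias equals $\langle r,\lambda_\delta-\lambda\rangle$. Since $K$ is even and $\lambda\in C_b^\infty$, Taylor's formula and dominated convergence give both assertions about it. As $\delta\to0$, the functions $\lambda_\delta$, $r_\delta$ and $\delta^dK_\delta^2*r$ converge boundedly to $\lambda$, $r$ and $\|K\|_2^2\,r$. So Lemma 4.1 gives the variance in (4.2). Parts (a)–(c) follow by substitution. □

## 5. The loss due to the Euler scheme

Consider the Euler scheme for (2.1) with step $h=S/n$ and a fixed initial point. For $0<s\le S$, let $\eta$ be the last grid point strictly before $s$, and put $\rho=s-\eta\le h$. A subscript $\eta$ on a coefficient means evaluation at $(\eta,\bar Z(\eta))$. The interpolated scheme is

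$$\bar Z(s)=\bar Z(\eta)+\rho\beta_\eta+\zeta,\qquad \zeta=\sigma_\eta\big(W(s)-W(\eta)\big),\qquad \bar{\mathcal Z}(s)=\bar{\mathcal Z}(\eta)(1+\rho c_\eta).$$

We always have $|\bar{\mathcal Z}|\le C$. Call $h$ *small* if $h\|c\|_\infty\le\frac12$. In that case also $\bar{\mathcal Z}\ge1/C$, and

$$\mu_s(f):=\mathrm E\big[\bar{\mathcal Z}(s)\,P_{s,S}f(\bar Z(s))\big]$$

defines positive measures of bounded mass. They join the exact weighted law $\mu_0$ to its Euler approximation $\mu_S$.

**Lemma 5.1.** *Let $h$ be small, $f\in C_b^\infty$ and $1<q\le2$. Then*

$$|\mu_S(f)-\mu_0(f)|\le Ch\,\|f\|_{C^3}, \tag{5.1}$$

$$\sup_s|\mu_s(f)-\mu_0(f)|\le C_q\sqrt h\,\sup_s\mu_s(|f|^q)^{1/q}. \tag{5.2}$$

**Proof.** Let $u(s,\cdot)=P_{s,S}f$. Under expectations, all functions are evaluated at $(s,\bar Z(s))$. Itô's formula and (F1) give, for almost every $s$,

$$\frac{\mathrm d}{\mathrm ds}\mu_s(f)=\sum_{j=0}^2\mathrm E\big[\bar{\mathcal Z}(s)\,\Delta_j\cdot\nabla^ju\big], \tag{5.3}$$

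where

$$\Delta_2(s,z)=\tfrac12\big(b_\eta-b(s,z)\big),\qquad\Delta_1(s,z)=\beta_\eta-\beta(s,z),\qquad\Delta_0(s,z)=\frac{c_\eta}{1+\rho c_\eta}-c(s,z).$$

Write $\mathcal O(\varepsilon)$ for a random variable whose $L_k(\Omega)$ norm is at most $C_k\varepsilon$ for every $k<\infty$, uniformly in $s$, $h$ and $f$. By (F2), $\zeta=\mathcal O(\sqrt\rho)$. By Taylor's formula, every entry $\Delta$ of $\Delta_0,\Delta_1,\Delta_2$ satisfies, at $(s,\bar Z(s))$,

$$\Delta=\ell\cdot\zeta+\mathcal O(\rho),\qquad\nabla\Delta=\mathcal O(1), \tag{5.4}$$

where $\ell=\mathcal O(1)$ is measurable with respect to the past $\mathcal F_\eta$. The weight $\bar{\mathcal Z}(s)$ is also $\mathcal F_\eta$-measurable. Given $\mathcal F_\eta$, the vector $\zeta$ is centred Gaussian with covariance $\rho b_\eta$. Hence

$$\mathrm E[\zeta\,\varphi\mid\mathcal F_\eta]=\rho\,b_\eta\,\mathrm E[\nabla\varphi\mid\mathcal F_\eta] \tag{5.5}$$

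for every smooth $\varphi$, possibly depending on $\mathcal F_\eta$, such that $\varphi$ and $\nabla\varphi$ grow polynomially. We use this identity once in each direction.

First insert (5.4) into (5.3), and apply (5.5) to the entries of $\nabla^ju$. This gains a factor $\rho\le h$ at the cost of one derivative:

$$\Big|\frac{\mathrm d}{\mathrm ds}\mu_s(f)\Big|\le h\sum_{j=0}^3\mathrm E\big[\mathcal O(1)\,|\nabla^ju|\big]. \tag{5.6}$$

Together with (F1), this proves (5.1).

Next apply (5.5) to $\varphi=\Delta\,\partial_lu$, where $\Delta=\Delta_2^{il}$. This removes a derivative:

$$\mathrm E[\Delta\,\partial_i\partial_lu\mid\mathcal F_\eta]=\mathrm E\Big[\big(\rho^{-1}(b_\eta^{-1}\zeta)^i\,\Delta-\partial_i\Delta\big)\,\partial_lu\Bigm|\mathcal F_\eta\Big].$$

The factor in front of $\partial_lu$ is $\mathcal O(1)$ by (5.4) and ellipticity. So (5.3) also gives

$$\Big|\frac{\mathrm d}{\mathrm ds}\mu_s(f)\Big|\le\sum_{j=0}^1\mathrm E\big[\mathcal O(1)\,|\nabla^ju|\big]. \tag{5.7}$$

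By Hölder's inequality, Lemma 2.1 and $\bar{\mathcal Z}\ge1/C$, the $j$th expectation in (5.6) or (5.7) is at most $C_q(S-s)^{-j/2}\mu_s(|f|^q)^{1/q}$. Therefore

$$\Big|\frac{\mathrm d}{\mathrm ds}\mu_s(f)\Big|\le C_q\min\big\{h(S-s)^{-3/2},\,(S-s)^{-1/2}\big\}\,\mu_s(|f|^q)^{1/q}.$$

The integral of the minimum over $[0,S]$ is at most $4\sqrt h$, which proves (5.2). □

Let $\pi\in C_b^\infty\cap L_1$ be the exact weighted density, that is, $r$ or $\lambda$. Conditionally on the preceding steps, $\bar Z(S)$ is Gaussian with covariance at least $\kappa hI$. So $\bar Z(S)$ has a density bounded by $Ch^{-d/2}$. For the same reason, $\mathrm E[f(\bar Z(S))\bar{\mathcal Z}(S)]=\langle\bar\pi,f\rangle$ for some $\bar\pi\in C_b^\infty$, and the error $e=\bar\pi-\pi$ satisfies

$$\|e\|_1\le C,\qquad\|e\|_\infty\le Ch^{-d/2}. \tag{5.8}$$

We improve this crude bound by using $e^2$ and $e$ as test functions in (5.2).

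**Lemma 5.2.** *For every step $h$, every $f\in C_b^\infty$ and every Borel $g\ge0$,*

$$|\langle e,f\rangle|\le Ch\|f\|_{C^3},\qquad\|e\|_2\le C\sqrt h,\qquad\mathrm Eg(\bar Z(S))\le C\|g\|_2. \tag{5.9}$$

**Proof.** If $h$ is not small, it is bounded below. All three claims then follow from (5.8) and the bound on the density of $\bar Z(S)$.

Let $h$ be small. The first claim is (5.1). For the second, take $f\in C_b^\infty$ with $0\le f\le1$, and put $M=\sup_s\mu_s(f)<\infty$. Let $q$ be the exponent conjugate to $2d+2$. Since $f^q\le f$, (5.2) and Young's inequality give

$$M\le\mu_0(f)+C\sqrt h\,M^{1/q}\le\mu_0(f)+M/q+Ch^{d+1}.$$

Thus $M\le C(\mu_0(f)+h^{d+1})$. We may assume $e\ne0$ and choose $f=e^2/\|e\|_\infty^2$. By (5.8) and the boundedness of $\pi$,

$$\sup_s\mu_s(e^2)\le C\big(\langle\pi,e^2\rangle+h^{d+1}\|e\|_\infty^2\big)\le C\big(\|e\|_2^2+h\big).$$

Now (5.2) with $q=2$ and $f=e$ yields

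$$\|e\|_2^2=\mu_S(e)-\mu_0(e)\le C\sqrt h\,\big(\|e\|_2^2+h\big)^{1/2}\le\tfrac12\|e\|_2^2+Ch .$$

Since $\|e\|_2<\infty$ by (5.8), the second claim follows. Finally, $\mathrm Eg(\bar Z(S))\le C\langle\pi+e,g\rangle\le C\|g\|_2$. □

We can now prove Theorem 8.1 of MSS. The forward and reverse schemes may have different steps, and $h$ denotes the larger one.

**Theorem 5.1.** *There is a constant $C$ such that, for all $N\ge1$, all $\delta>0$ and all steps,*

$$\mathrm E(\hat{\bar p}-p)^2\le C\Big(\delta^4+h^2+\frac1{N^2\delta^d}+\frac1N\Big).$$

*In particular, let $\delta$ be chosen as in Theorem 4.1. Then the root mean square error is $O(N^{-1/2})$ for $d\le4$ and $h=O(N^{-1/2})$, and it is $O(N^{-4/(4+d)})$ for $d>4$ and $h=O(N^{-4/(4+d)})$.*

**Proof.** Let $\bar r=r+e$ and $\bar\lambda=\lambda+\tilde e$ be the weighted densities of the two schemes. Lemma 5.2 applies to both errors. Lemma 4.1 used only independence and (3.1), so it also holds with bars throughout. We shall use the convolution inequalities

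$$\|f_\delta\|_{C^3}\le\|f\|_{C^3},\qquad\|f_\delta\|_2\le\|f\|_2,\qquad\|f_\delta\|_\infty\le\delta^{-d/2}\|K\|_2\|f\|_2 .$$

For the bias, bilinearity gives

$$\mathrm E\hat{\bar p}-\mathrm E\hat p=\langle e,\lambda_\delta\rangle+\langle r_\delta,\tilde e\rangle+\langle e,\tilde e_\delta\rangle .$$

The first two terms are $O(h)$ by the first bound in (5.9). The third is at most $\|e\|_2\|\tilde e\|_2\le Ch$ in absolute value. With Theorem 4.1, we obtain

$$|\mathrm E\hat{\bar p}-p|\le C(\delta^2+h). \tag{5.10}$$

For the variance, the last two bounds in (5.9) give

$$\mathrm E\bar\lambda_\delta(\bar X)^2\le2\|\lambda\|_\infty^2+2\,\mathrm E\tilde e_\delta(\bar X)^2\le C+C\|\tilde e_\delta\|_2\|\tilde e_\delta\|_\infty\le C(1+h\delta^{-d/2}).$$

Since $|\bar{\mathcal Y}|\le C$, the same argument gives the same bound for $\mathrm E[\bar{\mathcal Y}^2\bar r_\delta(\bar Y)^2]$. Moreover,

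$$\mathrm E\bar H^2\le C\|K_\delta^2*\bar r\|_2\le C\|K_\delta^2\|_1\|\bar r\|_2\le C\delta^{-d}.$$

Hence (4.1) and the inequality of arithmetic and geometric means yield

$$\operatorname{var}\hat{\bar p}\le C\Big(\frac1N+\frac h{N\delta^{d/2}}+\frac1{N^2\delta^d}\Big)\le C\Big(\frac1N+h^2+\frac1{N^2\delta^d}\Big).$$

Adding the square of (5.10) proves the bound. The rates follow by substitution. □

**Remark 5.1.** MSS assume that $a$ and $\sigma$ have bounded derivatives of every order. If order zero is included, our hypotheses follow from theirs. If it is not, their Section 8 still takes $c$ to be bounded and applies the Bally–Talay theorem to $Y$, which requires our condition on $\alpha$. Without any such condition (1.4) is false, as the following example shows.

Take $d=1$, $a=0$, $\sigma(z)=\sqrt{4+z^2}+\sin z$ and $y=0$. Let $S=T-t^*$ and $h=S/n\le1$. Then $|\alpha|\le4\sigma$ and $c=\sigma\sigma''+(\sigma')^2\ge-\sigma\sin z$. Put $I_0=\{0\}$ and

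$$I_k=\{z\in[2^{k+2},2^{k+3}]:\sin z\le-\tfrac12\},\qquad k\ge1.$$

For $k\ge1$, the set $I_k$ has measure at least $2^{k-1}$, and $c\ge2^k$ on it. For $k\ge0$ we have $2^k\le\sigma\le2^{k+4}$ on $I_k$. So one Euler step from $I_k$ has density at least $2^{-k}\mathrm e^{-C_0/h}$ on $[-2^{k+4},2^{k+4}]$, where $C_0$ is an absolute constant.

The reverse scheme therefore visits $I_1,\dots,I_{n-1},[-1,1]$ in turn with probability at least $2^{-n}\mathrm e^{-C_0n^2/S}$. On this event $\bar{\mathcal Y}^2\ge h^{2n-2}2^{n(n-1)}$. If $S>C_0/\log2$, it follows that $\mathrm E[\bar{\mathcal Y}^2;|\bar Y|\le1]\to\infty$ as $n\to\infty$.

Now let $N=1$ and $K=\frac12\mathbf 1_{[-1,1]}$. By (F2) we can fix $\delta$ such that $|\bar X|\le\delta-1$ with probability at least $\frac12$ for every step. Then $\mathrm E\hat{\bar p}^{\,2}\to\infty$ as $h\to0$, contrary to (1.4).

## References

Angiuli, L. and Lorenzi, L. (2017) On the estimates of the derivatives of solutions to nonautonomous Kolmogorov equations and their consequences. arXiv:1702.02428.

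Bally, V. and Talay, D. (1996) The law of the Euler scheme for stochastic differential equations II: Convergence rate of the density. *Monte Carlo Methods Appl.*, **2**, 93–128.

Bayer, C. and Schoenmakers, J. (2014) Simulation of forward-reverse stochastic representations for conditional diffusions. *Ann. Appl. Probab.*, **24**, 1994–2032.

Davies, E.B. (1989) *Heat Kernels and Spectral Theory.* Cambridge: Cambridge University Press.

Gobet, E. and Labart, C. (2008) Sharp estimates for the convergence of the density of the Euler scheme in small time. *Electron. Commun. Probab.*, **13**, 352–363.

Guyon, J. (2006) Euler scheme and tempered distributions. *Stochastic Process. Appl.*, **116**, 877–904.

Gyöngy, I. and Krylov, N. (1996) Existence of strong solutions for Itô's stochastic equations via approximations. *Probab. Theory Related Fields*, **105**, 143–158.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

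Kloeden, P.E. and Platen, E. (1992) *Numerical Solution of Stochastic Differential Equations.* Berlin: Springer-Verlag.

Konakov, V. and Mammen, E. (2002) Edgeworth type expansions for Euler schemes for stochastic differential equations. *Monte Carlo Methods Appl.*, **8**, 271–285.

Krylov, N.V. (1980) *Controlled Diffusion Processes.* New York: Springer-Verlag.

Kunze, M., Lorenzi, L. and Lunardi, A. (2010) Nonautonomous Kolmogorov parabolic equations with unbounded coefficients. *Trans. Amer. Math. Soc.*, **362**, 169–198.

Li, L., Wang, M. and Wang, Y. (2024) Estimates of the numerical density for stochastic differential equations with multiplicative noise. arXiv:2409.04991.

Milstein, G.N., Schoenmakers, J.G.M. and Spokoiny, V. (2004) Transition density estimation for stochastic differential equations via forward–reverse representations. *Bernoulli*, **10**, 281–312.

Pagès, G. and Panloup, F. (2023) Unadjusted Langevin algorithm with multiplicative noise: Total variation and Wasserstein bounds. *Ann. Appl. Probab.*, **33**, 726–779.

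Talay, D. and Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, **8**, 483–509.

Thomson, D.J. (1987) Criteria for the selection of stochastic models of particle trajectories in turbulent flows. *J. Fluid Mech.*, **180**, 529–556.
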